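# Replay-based diffusion over planar networks: A three-halves law for collaborative continual learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn a sequence of tasks can compensate for small replay buffers by cooperating. For vanishing step-sizes, $K$ agents are known to divide the error caused by finite buffers by $K$, but a vanishing step-size gives up plasticity. We ask how many buffers a network can pool when it must adapt within about $\tau$ iterations. We study constant step-size diffusion with time-invariant doubly stochastic weights and independent buffers of fixed size. The losses are smooth and convex, and the local multi-objective costs are strongly convex with a common minimizer. We first show that the worst-case steady-state error on any network is governed by the expected number of intersections of two random walks. Our main result is that a planar network effectively pools at most $O(\tau^{3/2})$ buffers, whatever its size, degrees, and weights. For a fixed condition number, circulating weights attain this order, whereas symmetric weights on planar graphs of bounded degree pool only $O(\tau)$ buffers. The obstruction is topological: for every $\epsilon>0$, there are two-dimensional networks with short, crossing links that pool on the order of $\tau^{2-\epsilon}$ buffers or more.

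**Index Terms.** Continual learning, diffusion adaptation, replay, combination weights, planar networks, mean-square deviation.

## I. Introduction

Sensor fields, robot teams, and other networks of small devices face objectives that change over time, and they have little storage with which to remember earlier ones. They must adapt quickly (*plasticity*) and keep an accurate account of past tasks (*stability*). Collaboration is expected to ease the conflict between these demands. This paper determines by how much it can do so when diffusion with replay runs on a planar network.

In *decentralized learning*, agents alternate local gradient steps with averaging over their neighbors. Classical analyses fix the network and take a small step-size [2], [3]; see [4] for recent sharp expansions. Finer descriptions of the topology are also available. Vogels, Hendrikx, and Jaggi [5] introduced an effective number of neighbors, related it to the spectral dimension used in [6], and handled heterogeneous data through the fixed point of the recursion. Rates involving the whole spectrum of the combination matrix appear in [7]. For fixed local samples, [8] obtains centralized least-squares rates when each agent holds enough data. These works analyze a given matrix. They do not bound what the best non-symmetric matrix can achieve.

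In *continual learning*, forgetting is commonly limited by regularization [9] or by replaying stored samples [10]. Zgheib, Antonini, and Nassif [1] combined replay with diffusion. They showed that, for a small step-size $\mu$, the iterates come within mean-square distance $O(\mu)$ of the minimizer of the pooled replay objective. They also showed that this minimizer has error $O(1/(Km))$ when $K$ agents store on average $m$ samples per task. The constant in their $O(\mu)$ term depends on the network, so it remains open how small $\mu$ must be for the factor $1/K$ to appear. Since the adaptation time is proportional to $1/\mu$, this is the stability–plasticity question for the network.

Three ideas from other fields guide our answer. First, the sampling error of a buffer is frozen in time. Statistical physics has long known that frozen noise has critical dimension four and shifts the effective dimension by two [11], [12]. Second, non-reversible Markov chains can spread faster than reversible ones [13], [14]. Third, flows and crossing numbers bound the Laplacian eigenvalues of planar graphs [15], [16]. Those bounds limit symmetric weights, but non-symmetric weights escape them. To our knowledge, the limit for general doubly stochastic weights was not known.

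In this work, we describe the strategy in Sec. II. In Sec. III, we identify the number $K_r$ of buffers that it effectively pools, for smooth convex losses and strongly convex local costs with a common minimizer. In Sec. IV, we optimize $K_r$ over networks and time-invariant doubly stochastic weights. For adaptation time $\tau$ and a fixed condition number, the results are as follows.

| Network | Weights | Largest $K_r$ |
|---|---|---|
| Planar, bounded degree | Symmetric | $\Theta(\tau)$ |
| Planar | Arbitrary | $\Theta(\tau^{3/2})$ |
| Two-dimensional with crossings; density and link length bounded in terms of $\epsilon$ | Arbitrary | Between $\Omega(\tau^{2-\epsilon})$ and $O(\tau^2)$ |

The second row is the main result. It implies that a planar network can guarantee the $K$-fold gain of [1] only if $\tau$ is at least of order $K^{2/3}$. Sec. V compares these rates with those of regular lattices.

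**Notation.** The indices $k,\ell,j$ refer to agents, $t,v$ to tasks, and $i$ to iterations. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products. We set $x_+=\max\{x,0\}$.

## II. Problem formulation and replay-based diffusion strategy

**(Problem setup).** A network of $K$ agents is working on task $t\ge2$. For each $v\le t$, agent $k$ has a loss $Q_{k,v}(w;x)$, where $w\in\mathbb R^M$, and a risk $J_{k,v}(w)=\mathbb E\,Q_{k,v}(w;x)$. Samples of task $t$ arrive as a stream.

**(Memory buffers).** Each agent has kept $m\ge1$ samples of each past task, selected without looking at their values. We denote the collection of all buffers by $\mathcal M$.

**(Multi-objective cost).** Given a retention parameter $\lambda\in(0,1]$, the cost of agent $k$ is
$$F_k(w)=\sum_{v=1}^t\alpha_vJ_{k,v}(w),\qquad \alpha_v=\frac{\lambda^{t-v}}{\sum_{u=1}^t\lambda^{t-u}}.$$
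The target is the minimizer $w^\star$ of $\sum_kF_k$, which a learner with perfect memory would seek.

**(Collaborative learning).** The combination matrix $A=[a_{k\ell}]$ is nonnegative and doubly stochastic throughout. It need not be symmetric. Its *graph* joins $k\ne\ell$ whenever $a_{k\ell}+a_{\ell k}>0$.

> **Algorithm 1** (Diffusion with replay during task $t$, after [1]).
> Start from the final iterates of task $t-1$. At iteration $i$, each agent $k$ observes a fresh sample $x_{k,t,i}$. For each $v<t$, it independently draws $x_{k,v,i}$ uniformly from its buffer for task $v$. It then computes
> $$\psi_{k,i}=w_{k,i-1}-\mu\sum_{v=1}^t\alpha_v\nabla Q_{k,v}(w_{k,i-1};x_{k,v,i}),\qquad w_{k,i}=\sum_\ell a_{k\ell}\psi_{\ell,i}.$$

This differs from [1] in two respects. The task weights sum to one, which rescales $\mu$, and the buffers have a fixed size instead of a binomial one. Performance is measured by the mean-square deviation
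$$\mathrm{MSD}(i)=\frac1K\sum_k\mathbb E\|w_{k,i}-w^\star\|^2,$$
where the expectation includes the buffers.

## III. Network mean-square-error performance

### A. Conditions on the losses and the data

**Assumption 1** (Conditions on losses and risks). Every $Q_{k,v}(\cdot;x)$ is convex with a $\delta$-Lipschitz gradient. For $v<t$, it is $\rho$-strongly convex, where $\rho=0$ is allowed. Every $J_{k,t}$ is $\nu_t$-strongly convex, and $\nu\triangleq\alpha_t\nu_t+(1-\alpha_t)\rho>0$.

**Assumption 2** (Conditions on the data). All samples are independent, and they are identically distributed for each pair $(k,v)$. The costs $F_k$ share the minimizer $w^\star$, and
$$\mathbb E\|\nabla Q_{k,v}(w^\star;x)-\nabla J_{k,v}(w^\star)\|^2\le\sigma_v^2.$$

A common minimizer is also the condition under which [1] compares cooperative and non-cooperative learning. We take $0<\mu\le1/(4\delta)$ throughout and define
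$$\kappa=\frac\delta\nu,\quad\gamma=\mu\delta,\quad\beta=\mu\nu,\quad\tau=\frac1\beta,\quad\sigma_s^2=\sum_{v\le t}\alpha_v^2\sigma_v^2,\quad\sigma_r^2=\sum_{v<t}\alpha_v^2\sigma_v^2.$$

### B. Collisions and intersections

For $0<c\le1$, let $G_c=\sum_{s\ge1}(1-c)^{s-1}A^s$, and set
$$\mathcal C(c)=\frac1K\sum_{s\ge1}(1-c)^{s-1}\|A^s\|_F^2,\qquad\mathcal I(c,c')=\frac{\langle G_c,G_{c'}\rangle}K,\qquad\mathcal I(c)=\mathcal I(c,c).$$
To interpret these quantities, start two independent walks with transition matrix $A$ at the same uniformly chosen agent. Then $\mathcal C$ is the discounted number of *collisions*, in which the walks visit an agent at the same time. The quantity $\mathcal I$ is the discounted number of *intersections*, in which the two visits may occur at different times. Define
$$K_s=\frac1{\gamma\,\mathcal C(\gamma)},\qquad K_r=\frac1{\gamma\beta\,\mathcal I(\gamma,\beta)}.$$
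Both equal $1$ without cooperation and $K$ under exact averaging. The first is the effective number of neighbors of [5]. We call the second the *number of pooled buffers*.

**Lemma 1** (Comparison of time scales). *We have*
$$\frac{\mathcal I(\beta)}\kappa\le\mathcal I(\gamma,\beta)\le\mathcal I(\beta),\qquad\mathcal I(\gamma,\beta/2)\le2\,\mathcal I(\gamma,\beta),\qquad\mathcal C(\gamma)\le4\,\mathcal I(\beta).$$

*Proof.* See Appendix A. ∎

### C. Mean-square-error analysis

**Theorem 1** (Network mean-square-error bound). *Under Assumptions 1 and 2, with $\mu\le1/(4\delta)$ and $\mathrm{MSD}(0)<\infty$, the error converges to a limit $\mathrm{MSD}_\infty$ that does not depend on the initial iterates. Moreover,*
$$\Big|\sqrt{\mathrm{MSD}(i)}-\sqrt{\mathrm{MSD}_\infty}\Big|\le\Big(1-\frac1{2\tau}\Big)^i\Big(\sqrt{\mathrm{MSD}(0)}+\sqrt{\mathrm{MSD}_\infty}\Big),\tag{1}$$
$$\mathrm{MSD}_\infty\le\frac{8\mu\sigma_s^2}{\nu K_s}+(8+14\chi)\frac{\sigma_r^2}{\nu^2mK_r},\tag{2}$$
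*where $\chi\triangleq\frac{\gamma^2}m\max_\ell\sum_k[G_\gamma]_{k\ell}[G_{\beta/2}]_{k\ell}\le2\kappa/m$.*

*Proof.* See Appendix B. ∎

By (1), $\tau$ is the adaptation time. The initial iterates may depend on the buffers, so the theorem applies to each task in turn.

Let $W(A)$ be the supremum of $\mathrm{MSD}_\infty$ over all dimensions $M$ and all problems that satisfy Assumptions 1 and 2 with the given $\delta$, $\nu$, and $\{\sigma_v\}$. Call $A$ *transitive* if it is invariant under a transitive group of permutations of the agents.

**Theorem 2** (Lower bounds). *Let $\mu\le1/(4\delta)$.*

*(a) For every $A$, a scalar least-squares problem gives*
$$W(A)\ge\frac{\mu^2\sigma_r^2}m\,\mathcal I(\beta)\ge\frac{\sigma_r^2}{\kappa\,\nu^2mK_r}.$$

*(b) If $A$ is transitive, then $W(A)\ge\sigma_r^2/(16\pi\nu^2mK_r)$.*

*Proof.* See Appendix C. ∎

For transitive $A$, Lemma 1 gives $\chi\le2\kappa/(mK_r)$. On such networks, the replay term in (2) is therefore tight up to a universal constant whenever $mK_r\ge\kappa$. For arbitrary $A$, the two theorems and Lemma 1 give
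$$\frac{\sigma_r^2}m\;\le\;\frac{W(A)}{\mu^2\,\mathcal I(\beta)}\;\le\;\kappa\Big(32\sigma_s^2+\Big(8+\frac{28\kappa}m\Big)\frac{\sigma_r^2}m\Big).\tag{3}$$
Neither bound depends on $K$, $A$, or $\mu$. Designing a network for replay thus amounts to making two random walks intersect as rarely as possible.

## IV. Impact of topology and weights on collaboration

Our main result concerns the matrix $A$ alone.

**Theorem 3** (Three-halves law). *There is a universal constant $c_0>0$ such that every doubly stochastic matrix with a planar graph satisfies*
$$\mathcal I(1/\tau)\ge c_0\sqrt\tau\qquad\text{for all }\tau\ge1.\tag{4}$$
*Consequently, Algorithm 1 with $\mu\le1/(4\delta)$ on any planar network obeys*
$$K_r\le\frac{\tau^{3/2}}{c_0},\qquad W(A)\ge\frac{c_0\,\sigma_r^2}{\nu^2m\,\tau^{3/2}}.\tag{5}$$

*Proof.* See Appendix D. ∎

The theorem needs no bound on the degrees and no lower bound on the nonzero weights. The network and its weights may be tuned to $\tau$.

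The exponent has a geometric explanation. Doubly stochastic weights form a circulation, and in the plane a circulation splits into closed tracks that do not cross. The occupation measure of a walk of length $\tau$ can be routed along these tracks with only about $\sqrt\tau$ changes of track. Two routes cross only where one of them changes track, and each such place carries traffic of order $\tau$. The graph that joins each agent to the buffers it draws on can therefore be drawn with few crossings. The crossing lemma then limits its average degree to about $\tau\sqrt\tau$.

The next result shows that (4) is sharp, that symmetric weights fall short of it, and that planarity is essential.

**Theorem 4** (Symmetric, circulating, and crossing weights). *Let $\tau\ge4$ and $\beta=1/\tau$.*

*(a) If $A$ is symmetric and its graph is planar with degrees at most $\Delta$, then $\mathcal I(\beta)\ge c_\Delta\tau$, where $c_\Delta>0$ depends only on $\Delta$.*

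*(b) Place $n$ agents on each of $n$ concentric rings. Let $\Pi$ be the cyclic shift of order $n$, and let $T$ be the simple random walk on a path of $n$ vertices, with holding probability $1/2$ at both ends. The matrix*
$$A=\tfrac12I+\tfrac14\,\Pi\otimes I+\tfrac14\,I\otimes T\tag{6}$$
*has a planar graph with degrees at most four. For all sufficiently large $n$, it satisfies $\mathcal I(\beta)\le C\sqrt\tau$, and $(A+A^\top)/2$ satisfies $\mathcal I(\beta)\le C\tau$. Here $C$ is universal.*

*(c) Fix an integer $L\ge2$, and place $2^L$ agents at each site of a periodic $n\times n$ grid. For all sufficiently large $n$, there is a doubly stochastic $A$ that links only sites within distance $L+1$ and satisfies $\mathcal I(\beta)\le C_L\tau^{2/L}$. Here $C_L$ depends only on $L$.*

*Proof.* See Appendix E. ∎

Folding the grid in (c) along both axes places it in the plane with bounded density and bounded link length. Only its crossings exempt it from Theorem 3. Its rate is close to optimal, since any $A$ with degrees at most $\Delta$ has $\mathcal I(\beta)\ge\|A\|_F^2/K\ge1/(\Delta+1)$.

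By Lemma 1, $K_r$ lies between $\tau^2/(\kappa\mathcal I(\beta))$ and $\tau^2/\mathcal I(\beta)$. This gives the table in Sec. I. Combining Theorems 3 and 4 with (3) gives the corresponding errors.

**Corollary 1** (Best achievable steady-state error). *Fix $\delta,\nu,m,\lambda,t$, and $\{\sigma_v\}$, with $\sigma_r>0$. As $\mu\to0$, the infimum of $W(A)$ over networks of all sizes is:*

1. *$\Theta(\mu)$ for symmetric weights on planar graphs with a fixed degree bound $\Delta\ge4$;*
2. *$\Theta(\mu^{3/2})$ for arbitrary doubly stochastic weights on planar graphs;*
3. *$O(\mu^{2-2/L})$ and $\Omega(\mu^2)$ for the networks of Theorem 4(c).*

The Metropolis and Laplacian rules are symmetric. On the concentric rings, (6) improves on them by a factor of order $\sqrt\tau$, with the same adaptation time and no additional communication.

The lower bounds also apply to the task-averaged deviation used in [1]. In the problem of Theorem 2(a), the steady-state iterates have mean $w^\star$. That metric then equals $\frac1t\sum_v\|w_v^o-w^\star\|^2+\mathrm{MSD}_\infty$, where $w_v^o$ is the minimizer of task $v$.

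## V. Illustrative example

Consider the lazy simple random walk on a $d$-dimensional periodic lattice. Its eigenvalues are $\zeta(\omega)=\frac12+\frac1{2d}\sum_{r=1}^d\cos\omega_r$, and $1-\zeta(\omega)$ has order $\|\omega\|^2$ on $[-\pi,\pi]^d$. As the lattice grows, $\mathcal C(\beta)$ and $\mathcal I(\beta)$ converge to limits of orders
$$\int\frac{d\omega}{\beta+\|\omega\|^2}\qquad\text{and}\qquad\int\frac{d\omega}{(\beta+\|\omega\|^2)^2},$$
respectively. This gives the following orders.

| $d$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Fresh samples, $\mathcal C(\beta)$ | $\tau^{1/2}$ | $\log\tau$ | $1$ | $1$ | $1$ |
| Replay, $\mathcal I(\beta)$ | $\tau^{3/2}$ | $\tau$ | $\tau^{1/2}$ | $\log\tau$ | $1$ |

Replay in dimension $d+2$ behaves like fresh sampling in dimension $d$, as [11] would suggest. In these terms, the best planar weights recover exactly one of the two lost dimensions. Crossing links recover almost all of the other.

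## VI. Conclusion

Under Assumptions 1 and 2, the benefit of collaboration in replay-based diffusion is set by the intersections of two random walks. For a fixed condition number, the best planar network with adaptation time $\tau$ pools on the order of $\tau^{3/2}$ buffers. The limit applies to Algorithm 1 with time-invariant doubly stochastic weights. We make no claim for time-varying weights, or for methods with additional state such as momentum or gradient tracking.

## Appendix A: Proof of Lemma 1

The matrix $cG_c$ is doubly stochastic, so $\|G_c\|\le1/c$. The entries of $G_c$ are nonincreasing in $c$, which gives $\mathcal I(\gamma,\beta)\le\mathcal I(\beta)$. Since $G_c=A(I-(1-c)A)^{-1}$,
$$G_c-G_{c'}=(c'-c)\,G_{c'}G_c.\tag{7}$$
Hence
$$\langle G_\gamma,G_\beta\rangle=\|G_\beta\|_F^2-(\gamma-\beta)\langle G_\gamma G_\beta,G_\beta\rangle\ge\frac\beta\gamma\|G_\beta\|_F^2.$$
Identity (7) also gives $\|G_{\beta/2}\|_F\le2\|G_\beta\|_F$, and so
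$$\langle G_\gamma,G_{\beta/2}-G_\beta\rangle=\frac\beta2\operatorname{tr}(G_\gamma^\top G_\beta G_{\beta/2})\le\frac\beta\gamma\|G_\beta\|_F^2\le\langle G_\gamma,G_\beta\rangle.$$
Finally, keep only the equal-time terms in $\mathcal I(\beta/2)$ and use $(1-\beta/2)^2\ge1-\gamma$. This yields $\mathcal C(\gamma)\le\mathcal I(\beta/2)\le4\mathcal I(\beta)$.

## Appendix B: Proof of Theorem 1

For a sample $x$ of task $v$ at agent $k$, write
$$\xi(x)=\nabla Q_{k,v}(w^\star;x)-\nabla J_{k,v}(w^\star),\qquad h(y;x)=\nabla Q_{k,v}(w^\star+y;x)-\nabla Q_{k,v}(w^\star;x).$$
Let $\xi_{k,i}=\sum_v\alpha_v\xi(x_{k,v,i})$ and $h_{k,i}=\sum_v\alpha_vh(\cdot;x_{k,v,i})$. Since $\nabla F_k(w^\star)=0$, the errors $y_{k,i}=w_{k,i}-w^\star$ satisfy
$$y_{k,i}=\sum_\ell a_{k\ell}\big(y_{\ell,i-1}-\mu h_{\ell,i}(y_{\ell,i-1})-\mu\xi_{\ell,i}\big).$$

*Step 1: Contraction.* Put $\theta=1-\beta/2$. For $D=y-y'$ and $H=h_{k,i}(y)-h_{k,i}(y')$, co-coercivity gives $\|H\|^2\le\delta\langle D,H\rangle$. Thus
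$$\|D-\mu H\|^2\le\|D\|^2-\mu\langle D,H\rangle.\tag{8}$$
The right side is always at most $\|D\|^2$. After averaging over the fresh sample, it is at most $(1-\beta)\|D\|^2\le\theta^2\|D\|^2$. Since $\|A\|\le1$, two runs with the same buffers and draws approach each other by a factor $\theta$ per step in the root-mean-square norm.

Extend the draws to negative times. The runs started from zero at time $-N$ form a Cauchy sequence as $N\to\infty$. Their limit is a run that is stationary jointly with $\mathcal M$. Define $\mathrm{MSD}_\infty$ as its error. Comparing any other run with it proves (1). To prove (2), we may now take $y_{k,0}=0$.

*Step 2: Descent inequality.* Define
$$z_{k,i}=\sum_\ell a_{k\ell}\big((1-\gamma)z_{\ell,i-1}-\mu\xi_{\ell,i}\big),\qquad z_{k,0}=0,$$
and put $e=y-z$. The next value of $e$ is obtained by combining the vectors $e-\mu h(y)+\gamma z$.

Drop the indices, and write $h=h(y)$ and $S=\langle y,h\rangle\ge\|h\|^2/\delta$. Then
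$$-2\mu\langle e,h\rangle\le-\tfrac32\mu S+2\gamma\|z\|^2,\qquad2\gamma\langle e,z\rangle=2\gamma\langle y,z\rangle-2\gamma\|z\|^2,$$
and $\|\gamma z-\mu h\|^2\le2\gamma^2\|z\|^2+2\gamma\mu S$. Since $\gamma\le1/4$, adding these relations gives
$$\|e-\mu h+\gamma z\|^2\le\|e\|^2-\mu S+2\gamma\langle y,z\rangle+2\gamma^2\|z\|^2.$$
Let
$$S_{k,i}=\mathbb E\langle y_{k,i},h_{k,i+1}(y_{k,i})\rangle\ge\nu\,\mathbb E\|y_{k,i}\|^2.$$
Fix $N$, and let $\bar S,\bar C,\bar Z$ be the averages of $S_{k,i}$, $\mathbb E\langle y_{k,i},z_{k,i}\rangle$, and $\mathbb E\|z_{k,i}\|^2$ over all $k$ and $0\le i<N$. Using $\|A\|\le1$ and telescoping, we obtain
$$\bar S\le2\delta\bar C+\tfrac\delta2\bar Z.\tag{9}$$

*Step 3: Splitting the noise.* Write $\xi_{\ell,i}=\bar\xi_\ell+\eta_{\ell,i}$, where $\bar\xi_\ell=\mathbb E[\xi_{\ell,i}\mid\mathcal M]$. All these components are centered and mutually uncorrelated, with $\mathbb E\|\bar\xi_\ell\|^2\le\sigma_r^2/m$ and $\mathbb E\|\eta_{\ell,i}\|^2\le\sigma_s^2$. Also,
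$$z_{k,i}=-\mu\sum_{s=1}^i(1-\gamma)^{s-1}\sum_\ell[A^s]_{k\ell}\big(\bar\xi_\ell+\eta_{\ell,i-s+1}\big).\tag{10}$$
Therefore
$$\bar Z\le U+V,\qquad U\triangleq\mu^2\sigma_s^2\,\mathcal C(\gamma),\qquad V\triangleq\frac{\mu^2\sigma_r^2}m\,\mathcal I(\gamma,\beta/2).$$
Split $\bar C=\bar C_\xi+\bar C_\eta$ according to (10). We bound both parts by perturbing one source of randomness at a time, as in stability analyses of stochastic gradient descent [17].

*Step 4: One draw.* Let $y'$ be the run in which the update map of agent $\ell$ at time $i-s+1$ is replaced by its conditional mean given $\mathcal M$. Put $\eta=\eta_{\ell,i-s+1}$. Then $\mathbb E\langle y'_{k,i},\eta\rangle=0$.

The replacement changes the gradient by $\eta$ plus a vector whose second moment is at most $\delta S_{\ell,i-s}$. By (8), $\|y_{k,i}-y'_{k,i}\|$ is at most $\mu[A^s]_{k\ell}$ times the norm of this change. Hence
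$$|\mathbb E\langle y_{k,i},\eta\rangle|\le\mu[A^s]_{k\ell}\Big(\sigma_s^2+\sigma_s\sqrt{\delta S_{\ell,i-s}}\Big)\le\mu[A^s]_{k\ell}\Big(2\sigma_s^2+\tfrac\delta4S_{\ell,i-s}\Big).$$
Insert this in (10) and use $\sum_k[A^s]_{k\ell}^2\le1$ to get
$$\bar C_\eta\le2U+\tfrac\mu4\bar S.\tag{11}$$

*Step 5: One stored sample.* Let $x$ be a sample of task $v<t$ stored by agent $\ell$. Now let $y'$ be the run that uses $\rho y$ in place of $\xi(x)+h(y;x)$ whenever $x$ is drawn. This run is independent of $x$, and its update maps satisfy the bounds of Step 1. Strong convexity gives
$$\|h(y;x)-\rho y\|^2\le\|h(y;x)\|^2\le\delta\langle y,h(y;x)\rangle.$$
The sample is drawn with probability $1/m$ at each step. Thus $u_{k,i}=\mathbb E[\|y_{k,i}-y'_{k,i}\|\mid\mathcal M]$ satisfies
$$u_{k,i}\le\theta\sum_ja_{kj}u_{j,i-1}+a_{k\ell}\frac{\mu\alpha_v}m\Big(\|\xi(x)\|+\mathbb E\big[\|h(y_{\ell,i-1};x)\|\mid\mathcal M\big]\Big).$$
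Put $S^x_i=\mathbb E\langle y_{\ell,i},h(y_{\ell,i};x)\rangle$. Iterating the last inequality and using $\mathbb E\langle y'_{k,i},\xi(x)\rangle=0$ gives
$$|\mathbb E\langle y_{k,i},\xi(x)\rangle|\le\mathbb E\big[u_{k,i}\|\xi(x)\|\big]\le\frac{\mu\alpha_v}m\sum_{s=1}^i\theta^{s-1}[A^s]_{k\ell}\Big(\sigma_v^2+\sigma_v\sqrt{\delta S^x_{i-s}}\Big).$$
Summing over the samples stored by agent $\ell$, we have $\bar\xi_\ell=\sum_x\frac{\alpha_v}m\xi(x)$ and $\sum_x\frac{\alpha_v}mS^x_i\le S_{\ell,i}$. The Cauchy–Schwarz inequality and $\alpha_v\le1$ then yield
$$|\mathbb E\langle y_{k,i},\bar\xi_\ell\rangle|\le\frac\mu m\sum_{s=1}^i\theta^{s-1}[A^s]_{k\ell}\Big(\sigma_r^2+\sigma_r\sqrt{\delta S_{\ell,i-s}}\Big).$$
Let $I_\ell=\sum_k[G_\gamma]_{k\ell}[G_{\beta/2}]_{k\ell}$. Its average over $\ell$ is $\mathcal I(\gamma,\beta/2)$. It is at most $2/(\gamma\beta)$, which proves $\chi\le2\kappa/m$. By (10) and the inequality $2pq\le4p^2+q^2/4$,
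$$2\delta\bar C_\xi\le2\delta V+\frac1{KN}\sum_\ell\sum_{i<N}\frac{2\delta^{3/2}\mu^2\sigma_rI_\ell}m\sqrt{S_{\ell,i}}\le(2+4\chi)\delta V+\tfrac14\bar S.\tag{12}$$

*Step 6: Conclusion.* Substituting (11) and (12) into (9) gives
$$\tfrac58\bar S\le\delta\big(\tfrac92U+(\tfrac52+4\chi)V\big).$$
Letting $N\to\infty$, we obtain $\mathrm{MSD}_\infty\le\kappa\big(8U+(4+7\chi)V\big)$. Lemma 1 turns this into (2).

## Appendix C: Proof of Theorem 2

*Part (a).* Take $M=1$ and
$$Q_{k,v}(w;x)=\tfrac\nu2(w-w_v^o)^2+xw,\qquad x\sim\mathcal N(0,\sigma_v^2).$$
Up to a term independent of $w$, this is a squared error. The stationary error vector is $-\mu G_\beta\bar\xi$ plus a centered term uncorrelated with $\bar\xi$. This gives the first inequality, and Lemma 1 gives the second.

*Part (b).* For $\kappa\le2$, part (a) suffices. For $\kappa>2$, we let the noise in some coordinates create a bias in another one. Noise-induced bias was used for lower bounds on local stochastic gradient descent in [18].

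Set
$$P=\gamma G_\gamma,\qquad G=G_\beta,\qquad B=\frac{\langle P,G\rangle}K=\frac1{\beta K_r},\qquad\varepsilon^2=2\beta B.$$
For $w=(w(0),\dots,w(K))\in\mathbb R^{K+1}$, define
$$\mathcal K_k=\Big\{w:\sum_{\ell=1}^KP_{k\ell}|w(\ell)|\le\varepsilon w(0)\Big\},\qquad Q_{k,v}(w;x)=\frac\nu2\|w\|^2+\frac\delta4\operatorname{dist}(w,\mathcal K_k)^2-x\,w(k),$$
with $x\sim\mathcal N(0,\sigma_v^2)$. Both assumptions hold with $w^\star=0$.

The gradient of the middle term is $\delta/2$ times the difference between $w$ and its projection on $\mathcal K_k$. It lies in the polar cone, so it has the form $\phi\cdot(-\varepsilon,q)$ with $\phi\ge0$ and $|q(\ell)|\le P_{k\ell}$. Because the projection belongs to $\mathcal K_k$,
$$\sum_\ell P_{k\ell}|w(\ell)|-\varepsilon w(0)\le\frac{2\phi}\delta\Big(\sum_\ell P_{k\ell}^2+\varepsilon^2\Big).\tag{13}$$

Consider the stationary run. By transitivity, $\bar\phi=\mathbb E\phi$ and $\bar w=\mathbb E\,w_k(0)$ are the same at all agents. Stationarity of coordinate $0$ gives $\nu\bar w=\varepsilon\bar\phi$.

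Let $\varsigma_\ell$ be the sign of $\sum_x\alpha_vx/m$, where the sum runs over the samples stored by agent $\ell$. The mean absolute value of this sum is $\sigma'=\sigma_r\sqrt{2/(\pi m)}$. Multiply the recursion for coordinate $\ell$ by $\varsigma_\ell$, take expectations, and solve the resulting linear equation. This gives
$$\mathbb E|w_k(\ell)|\ge\mathbb E[\varsigma_\ell w_k(\ell)]\ge\mu\sigma'G_{k\ell}-\mu\bar\phi\,[GP]_{k\ell}.$$
By (7) and $\gamma>2\beta$, we have $GP\le2G$ entrywise. Also, $\|P\|_F^2/K\le\gamma B$. Taking expectations in (13) and averaging over $k$ therefore gives
$$\mu\sigma'B\le\bar\phi\Big(4\mu B+\frac{\varepsilon^2}\nu+\frac{2\varepsilon^2}\delta\Big)\le8\mu B\bar\phi.$$
Hence $\bar\phi\ge\sigma'/8$, and
$$\mathrm{MSD}_\infty\ge\bar w^2\ge\frac{\varepsilon^2\sigma'^2}{64\nu^2}=\frac{\sigma_r^2}{16\pi\nu^2mK_r}.$$

## Appendix D: Proof of Theorem 3

We use the crossing lemma [19], [20], in the form given in [21]: a simple graph with $K$ vertices and $e\ge4K$ edges has crossing number $\mathrm{cr}\ge e^3/(64K^2)$. Thus every simple graph satisfies
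$$e\le4K+4(K^2\,\mathrm{cr})^{1/3}.\tag{14}$$
Drawing one graph along routes in another is Leighton's method [20], also used in [15], [16]. The new step is to choose the routes so that almost all of their meetings are not crossings.

By Birkhoff's theorem, $A$ is a limit of rational doubly stochastic matrices whose supports are contained in that of $A$. By continuity, we may assume that $A$ is rational. Let $\beta=1/\tau$, and let $g_k(\ell)$ be the entries of $I+(1-\beta)G_\beta$. This matrix has row and column sums $\tau$, and
$$g_k(\ell)=\mathbf 1\{\ell=k\}+(1-\beta)\sum_jg_k(j)a_{j\ell}.\tag{15}$$
Define
$$E=\frac1K\sum_{k,\ell}g_k(\ell)^2,\qquad N(x)=\frac1K\,\#\{(k,\ell):g_k(\ell)>x\}.$$
Then $N(x)\le E/x^2$ and $\int_0^\infty N(x)\,dx=\tau$. Fix $c>0$ and put $f_k=(g_k-c)_+$.

*Step 1: The functions $f_k$ have small total variation.* For $y>0$, (15) and the column sums of $A$ give
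$$(g_k(\ell)-y)_+\le\mathbf 1\{\ell=k\}+(1-\beta)\sum_j(g_k(j)-y)_+\,a_{j\ell}.\tag{16}$$
Drop the factor $1-\beta$, sum over those $\ell$ with $g_k(\ell)>y$, and use the row sums of $A$. The result is
$$\sum_{j,\ell}a_{j\ell}\,(g_k(j)-y)\,\mathbf 1\{g_k(\ell)\le y<g_k(j)\}\le1.\tag{17}$$
Let $D_{kj\ell}(x)$ be the length of $\{y\in[x,2x]:g_k(\ell)\le y<g_k(j)\}$. Integrating (17) over $[x,2x]$ gives
$$\sum_{j,\ell}a_{j\ell}D_{kj\ell}(x)^2\le2x.$$
Since $D_{kj\ell}(x)=0$ unless $g_k(j)>x$, the Cauchy–Schwarz inequality yields
$$\frac1K\sum_{k,j,\ell}a_{j\ell}D_{kj\ell}(x)\le\sqrt{2xN(x)}\le\sqrt{2E/x}.$$
We have $(f_k(j)-f_k(\ell))_+=\sum_{r\ge0}D_{kj\ell}(2^rc)$. Also, $\sum_{j,\ell}a_{j\ell}(f_k(j)-f_k(\ell))=0$, because $A$ is doubly stochastic. Summing the geometric series, we obtain
$$\frac1K\sum_{k,j,\ell}a_{j\ell}\,|f_k(j)-f_k(\ell)|\le10\sqrt{E/c}.\tag{18}$$

*Step 2: Non-crossing tracks.* Let $q$ be a common denominator of the entries of $A$. Replace each ordered pair $(j,\ell)$ by $qa_{j\ell}$ parallel arcs from $j$ to $\ell$, which are loops if $j=\ell$. This directed multigraph is planar, and every vertex has $q$ incoming and $q$ outgoing arcs. Draw the vertices as small disjoint discs. Draw the arcs as disjoint curves outside the discs, ending at distinct boundary points.

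In each disc, match the incoming ends with the outgoing ends by pairwise disjoint straight *chords*. To do so, note that among the unmatched ends some incoming end is cyclically adjacent to an outgoing one. Join these two and repeat. All later chords lie on one side of the new chord, so no two chords cross. Finally, join the center of each disc to every end on its boundary by a straight *spoke*.

*Step 3: Routing.* For each $k$, define a flow as follows. Every arc leaving $j$ carries $f_k(j)/q$. When an arc from $j$ enters disc $\ell$:

- its chord carries $\min\{f_k(j),f_k(\ell)\}/q$;
- its spoke carries $(f_k(j)-f_k(\ell))_+/q$ toward the center;
- the spoke of the matched outgoing arc carries $(f_k(\ell)-f_k(j))_+/q$ away from the center.

Flow is conserved at every end of an arc. The net inflow at center $\ell$ is $\sum_jf_k(j)a_{j\ell}-f_k(\ell)$. For $\ell\ne k$, this is at least $\beta f_k(\ell)$, by (16) with $y=c$. Center $k$ is therefore the only possible source. After discarding cycles, the flow decomposes into weighted simple paths from center $k$ that deliver the net inflow of every other center.

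If $\ell\ne k$ and $g_k(\ell)>2c$, the paths from $k$ to $\ell$ have total weight at least $c/\tau$. For each such pair, independently choose one of these paths with probability proportional to its weight. The expected number of chosen paths on any chord or spoke is then at most $\tau/c$ times its *load*, by which we mean its flow summed over $k$.

The loads obey three bounds:

- By (18), all spokes together have load at most $10K\sqrt{E/c}$.
- The chords and spokes of disc $\ell$ together have load at most $\sum_{k,j}a_{j\ell}(f_k(j)+f_k(\ell))\le2\tau$.
- Each chord has load at most $\tau/q$.

*Step 4: Counting crossings.* Perturb the chosen paths into general position, so that they avoid all centers other than their own endpoints. Keep the copies of each arc parallel and disjoint, and draw each traversal of a chord or spoke as a straight segment.

All crossings now occur inside discs. Two segments cross at most once, and copies of different chords do not cross. Every crossing therefore involves either a spoke or two copies of the same chord. By independence, the expected number of crossings between distinct paths is at most
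$$\Big(\frac\tau c\Big)^2\Big(2\tau\cdot10K\sqrt{E/c}+Kq\Big(\frac\tau q\Big)^2\Big).$$

Let $H$ be the simple graph that joins $k\ne\ell$ when $g_k(\ell)>2c$ or $g_\ell(k)>2c$. Keeping one path per edge and erasing self-intersections gives a drawing of $H$. Since $H$ does not depend on $q$, we may let $q\to\infty$ and conclude that
$$\mathrm{cr}(H)\le20K\tau^3E^{1/2}c^{-5/2}.$$
The graph $H$ has at least $K(N(2c)-1)/2$ edges. By (14),
$$N(2c)\le9+22\,\tau E^{1/6}c^{-5/6}\qquad\text{for all }c>0.\tag{19}$$

*Step 5: Conclusion.* The bound $N(x)\le E/x^2$ gives $\int_{2E/\tau}^\infty N(x)\,dx\le\tau/2$. Hence, by (19),
$$\frac\tau2\le2\int_0^{E/\tau}N(2c)\,dc\le\frac{18E}\tau+264\,\tau\Big(\frac{E^2}\tau\Big)^{1/6}.$$
One of the last two terms is at least $\tau/4$. In either case, $E\ge1056^{-3}\sqrt\tau$.

By planarity, $A$ has at most $7K$ nonzero entries. They sum to $K$, so $\mathcal I(\beta)\ge\|A\|_F^2/K\ge1/7$. Consequently,
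$$\sqrt E\le1+\sqrt{\mathcal I(\beta)}\le(1+\sqrt7)\sqrt{\mathcal I(\beta)},$$
which proves (4). Lemma 1 and Theorem 2(a) then give (5).

## Appendix E: Proof of Theorem 4

If $A$ is normal, $\mathcal I(\beta)$ is the average of $|\zeta|^2/|1-(1-\beta)\zeta|^2$ over its eigenvalues $\zeta$.

*Part (a).* By [16], the $r$-th smallest Laplacian eigenvalue of a planar graph with $K$ vertices and degrees at most $\Delta$ is at most $C_\Delta r/K$. We may take $C_\Delta\ge1$. The matrix $I-A$ is dominated by this Laplacian in the semidefinite order. Hence $A$ has at least
$$\max\{1,\lfloor\beta K/C_\Delta\rfloor\}\ge\frac{\beta K}{2C_\Delta}$$
eigenvalues in $[1-\beta,1]$. Each contributes at least $(3/4)^2/(4\beta^2K)$ to $\mathcal I(\beta)$, which proves the claim.

*Part (b).* The matrix (6) is normal, with eigenvalues $\zeta=\frac12+\frac14e^{\mathrm i\omega_1}+\frac14\cos\omega_2$. The frequencies $\omega_1$ and $\omega_2$ range over uniform grids in $[-\pi,\pi]$ and $[0,\pi]$. Considering real and imaginary parts shows that $|1-(1-\beta)\zeta|$ is at least a universal constant times $\beta+|\omega_1|+\omega_2^2$. As $n\to\infty$, $\mathcal I(\beta)$ therefore converges to at most a constant times
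$$\iint\frac{d\omega_1\,d\omega_2}{(\beta+|\omega_1|+\omega_2^2)^2}\le2\int_0^\infty\frac{d\omega_2}{\beta+\omega_2^2}=\pi\sqrt\tau.$$
For the symmetrized matrix, $|\omega_1|$ is replaced by $\omega_1^2$, and the integral is at most $\pi\tau$.

*Part (c).* We use a multiscale version of the persistent walks of [13], [14]. Let $R=\tau^{1/L}$. Label the agents by $(x,y,b)$, where $(x,y)$ is a site and $b\in\{0,1\}^L$. One step first moves $(x,y)$ to $(x+1,\,y+\sum_rb_r)$. It then flips each bit $b_r$ independently with probability $R^{-r}$. This is a permutation followed by a symmetric transition, so $A$ is doubly stochastic.

By dominated convergence, $\mathcal I(\beta)$ tends to its value on the infinite grid as $n\to\infty$. On that grid, two walks with a common start can intersect only at equal times, because $x$ records time. The limit is thus at most $\sum_{s\ge1}(1-\beta)^{s-1}q_s$, where $q_s$ is the largest point probability of $y$ after $s$ steps, over all starting agents.

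The displacement in $y$ is a sum of independent contributions, one from each bit. So $q_s$ is at most the largest point probability of any one contribution.

Consider a bit with flip probability $p$, and let $T_1,T_2$ be the lengths of its first two constant runs. They are independent geometric variables. Condition on $T_1+T_2=u\le s$ and on all later flips. Then $T_1$ is uniform on $\{1,\dots,u-1\}$, and the contribution of the bit is a constant plus or minus $T_1$. Therefore
$$q_s\le\sum_{u\ge2}p^2(1-p)^{u-2}+\mathbb P(T_1+T_2>s)\le p+6e^{-ps/2}.$$
Use $q_s\le1$ for $s<R^2$. Use bit $r$ for $R^{r+1}\le s<R^{r+2}$, where $1\le r<L$, and bit $L$ for $s\ge R^{L+1}$. This gives
$$\sum_{s\ge1}(1-\beta)^{s-1}q_s\le LR^2+1+6R^Le^{-R/2}.$$
The last term is bounded in terms of $L$ alone, and $R^2=\tau^{2/L}$. The claim follows.
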